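# A Short Convergence Proof for an SSLE-Type Algorithm of Quasi-Strongly Sub-Feasible Directions for Inequality Constrained Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jian, Ma and Zhang proposed a sequential systems of linear equations (SSLE)-type algorithm for inequality constrained minimax problems that can start from any point. We give a short, self-contained proof of their convergence theorems. The hypotheses are theirs: continuously differentiable data, linear independence at the active indices, bounded iterates, and bounded Hessian approximations that are uniformly positive definite on the active null spaces. Under these hypotheses, every accumulation point is stationary and the constraint violation tends to zero. One inequality, written in terms of slacks, replaces all case distinctions in the line search analysis, and no limit of the linear systems is formed. If, in addition, the data are twice continuously differentiable and one accumulation point satisfies the ordinary second-order sufficient condition, then the whole sequence converges. Strict complementarity is not needed.

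*Mathematics subject classification:* 90C30, 90C47, 65K05.

*Key words:* Inequality constraints, Minimax problems, Quasi-strongly sub-feasible directions, SSLE-type algorithm, Global and strong convergence.

## 1. Introduction

We consider the constrained minimax problem

$$\min\ F(x):=\max_{i\in I}f_i(x)\qquad \text{s.t.}\quad f_i(x)\le 0,\quad i\in J, \tag{1.1}$$

where $I=\{1,\dots,m\}$, $J=\{m+1,\dots,m+m'\}$, and the functions $f_i:\mathbb R^n\to\mathbb R$ are continuously differentiable.

SSLE-type, or QP-free, methods obtain their search directions from a few linear systems that share one matrix. Panier, Tits and Herskovits [1] gave such a method for smooth inequality constrained problems. Yang, Li and Qi [2] and Zhou, He and Wang [3] worked with reduced systems, and Han, Jian and Zhang [4] treated unconstrained minimax problems. Infeasible starting points can be handled by the quasi-strongly sub-feasible directions of Jian, Chen and Guo [5], which Ma and Jian [6] combined with a QP-free iteration.

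Jian, Ma and Zhang [7] carried this approach over to (1.1) and proved global and strong convergence [7, Theorems 3.1 and 3.2]. Theirs is the only proof of these theorems that we know. It examines the line search twice, in six cases each time. It bounds the inverse coefficient matrices through a limit matrix and an approximation of its null space. Since the working set depends on the previous iteration, it also builds two sets of limiting data, one along $x^k$ and one along $x^{k-1}$. For the isolation lemma behind strong convergence, it refers to analogous results in [8, 9].

In this work we prove both theorems for the same algorithm, under the hypotheses of [7] (Assumptions 2.1 and 3.1 below) and, for strong convergence, a weaker second-order hypothesis (Assumption 3.2). The proof has the following features:

- Each function is assigned a slack, and one estimate, (2.13), covers all indices, whether active or not, violated or not, and in the working set or not. A single calculation then shows both that the line search terminates and that its steps are uniformly bounded below when needed.
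- The optimality measure $\rho_k$ is shown to satisfy $\min\{\rho_{k-1},\rho_k\}\to0$ along the whole sequence. Stationarity follows from this by one passage to the limit, without limiting directions, limiting Hessian approximations or limiting values of $\rho_k$.
- The inverse coefficient matrices are bounded by a direct estimate.
- The isolation lemma is proved in full, without strict complementarity.

Several ingredients are not new. The computation leading to (2.14), the stabilization of $\varepsilon_k$ and the decay of the steps follow [7]. Letting a slack compensate for a directional derivative is the idea behind the method of Topkis and Veinott [10]; for infeasible starts see Polak, Trahan and Mayne [11] and, recently, Li and Milz [12]. Here that idea is used only in the analysis. The bound on the inverses is the usual null-space estimate for saddle point systems [13]. Lemma 3.3 is a minimax form of a classical fact [14], and the last step of Theorem 3.2 is a standard argument, found for example in [15]. We prove everything that we use.

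Section 2 states the algorithm and shows that it is well defined. Section 3 proves the convergence theorems, and Section 4 concludes.

## 2. Description of Algorithm

For $x\in\mathbb R^n$, put

$$\varphi(x):=\max\{0,\ f_i(x),\ i\in J\},\qquad J^+(x):=\{i\in J: f_i(x)>0\},\qquad J^-(x):=J\setminus J^+(x).$$

Let $\chi_i:=1$ for $i\in I$ and $\chi_i:=0$ for $i\in J$. We give each index a *level* $c_i$ and a *slack* $s_i$:

$$c_i(x):=\begin{cases}F(x),& i\in I,\\ \varphi(x),& i\in J^+(x),\\ 0,& i\in J^-(x),\end{cases}\qquad s_i(x):=c_i(x)-f_i(x)\ge0. \tag{2.1}$$

The active sets are $L(x):=\{i\in I\cup J:s_i(x)=0\}$ and $I(x):=L(x)\cap I$. The slacks have two elementary properties.

**(P1)** If $y^j\to x$ and $s_i(y^j)\to0$, then $i\in L(x)$.

**(P2)** Each $s_i$ is continuous at every feasible point.

For $i\in I$, both follow from the continuity of $F-f_i$. For $i\in J$, the continuous function $\min\{|f_i|,\varphi-f_i\}$ lies between $0$ and $s_i$ and vanishes exactly where $i$ is active, which gives (P1). The bound $|s_i+f_i|\le\varphi$ gives (P2).

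A point $x$ is *stationary* for (1.1), with multiplier $\lambda\in\mathbb R^{I\cup J}$, if

$$\varphi(x)=0,\qquad \sum_{i\in I\cup J}\lambda_i\nabla f_i(x)=0,\qquad \sum_{i\in I}\lambda_i=1,\qquad \lambda_i\ge0,\quad \lambda_is_i(x)=0\quad(i\in I\cup J). \tag{2.2}$$

**Assumption 2.1.** (i) Every $f_i$ is continuously differentiable on $\mathbb R^n$. (ii) For every $x\in\mathbb R^n$ and $l=\min I(x)$, the vectors $\nabla f_i(x)-\chi_i\nabla f_l(x)$, $i\in L(x)\setminus\{l\}$, are linearly independent.

**Remark 2.1.** Consider the vectors $(\nabla f_i(x),\chi_i)\in\mathbb R^{n+1}$, $i\in L(x)$. Subtracting $\chi_i$ times the $l$-th vector from each of the others shows that (ii) is equivalent to their linear independence. Hence (ii) holds for every $l\in I(x)$, and the multiplier in (2.2) is unique.

At an iterate $x^k$, we write $F_k,\varphi_k,f_i^k,c_i^k,s_i^k$ for the values of the functions above, and $g_i^k:=\nabla f_i(x^k)$. Given $\varepsilon_k>0$ and the previous optimality measure $\rho_{k-1}>0$, the working set $L_k$ is defined by

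$$\delta_k:=\min\{\varepsilon_k,\rho_{k-1}\},\qquad l_k:=\min I(x^k),\qquad L_k:=\{i\in I\cup J: s_i^k\le\delta_k\}\setminus\{l_k\}, \tag{2.3}$$

with $\delta_0:=\varepsilon_0$. Let $A_k$ be the matrix with columns $\bar g_i^k:=g_i^k-\chi_ig_{l_k}^k$, $i\in L_k$. For a symmetric matrix $H_k$, set

$$V_k:=\begin{pmatrix}H_k&A_k\\ A_k^T&-\bar F_k\end{pmatrix},\qquad \bar F_k:=\begin{cases}0,&\det(A_k^TA_k)\ge\varepsilon_k,\\ \operatorname{diag}(s_i^k,\ i\in L_k),&\text{otherwise}.\end{cases} \tag{2.4}$$

As usual, an empty determinant equals $1$. The active null space is

$$NS_k:=\{d\in\mathbb R^n:(\bar g_i^k)^Td=0,\ i\in L(x^k)\setminus\{l_k\}\},$$

and it contains $\ker A_k^T$. In the proofs of this section we drop the index $k$ where no confusion can arise.

**Lemma 2.1.** *Suppose that Assumption 2.1 holds and $H_k$ is positive definite on $NS_k$. Then*

(i) *if $V_k\binom uv=\binom y0$, then $u\in NS_k$ and $y^Tu=u^TH_ku+v^T\bar F_kv$;*

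(ii) *$V_k$ is nonsingular.*

*Proof.* (i) The second block row reads $A^Tu=\bar Fv$, and $\bar F_{ii}=0$ for active $i$. So $u\in NS_k$. Multiplying the first block row by $u^T$ gives the identity.

(ii) For $y=0$, part (i) gives $u=0$, and therefore $Av=0$ and $\bar Fv=0$. In the first case of (2.4), $A$ has full column rank. In the second case, $v$ is supported on active indices, whose columns are independent by Assumption 2.1. Either way $v=0$. $\square$

The first linear system is

$$V_k\begin{pmatrix}d^{k0}\\ \lambda^k_{L_k}\end{pmatrix}=\begin{pmatrix}-g^k_{l_k}\\0\end{pmatrix}. \tag{2.5}$$

Extend $\lambda^k_{L_k}$ to $\lambda^k\in\mathbb R^{I\cup J}$ by setting $\lambda^k_{l_k}:=1-\sum_{i\in L_k}\chi_i\lambda_i^k$ and all remaining entries equal to zero. Define

$$q_k:=-(g^k_{l_k})^Td^{k0},\quad \Lambda_k:=\sum_{i\in L_k}\lambda_i^k,\quad \omega_k:=\sum_{i\in L_k}\max\{-\lambda_i^k,\lambda_i^ks_i^k\},\quad \bar\omega_k:=\max\{-\lambda^k_{l_k},0\},$$

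$$\rho_k:=\frac{|q_k|+\omega_k+\bar\omega_k^2+\varphi_k}{1+|\Lambda_k|}. \tag{2.6}$$

By Lemma 2.1(i),

$$d^{k0}\in NS_k,\qquad q_k\ge(d^{k0})^TH_kd^{k0}\ge0. \tag{2.7}$$

Each term of $\omega_k$ is nonnegative, so (2.5) and the definitions give

$$\sum_{i\in I\cup J}\lambda_i^kg_i^k=-H_kd^{k0},\qquad \sum_{i\in I}\lambda_i^k=1,\qquad \lambda_i^k\ge-\omega_k-\bar\omega_k,\quad \lambda_i^ks_i^k\le\omega_k\quad(i\in I\cup J). \tag{2.8}$$

In particular, if $\rho_k=0$, then $d^{k0}=0$ by (2.7), and $x^k$ is stationary by (2.8).

Now let $\rho_k>0$, and fix parameters $\xi,r>0$ and $\sigma\in(0,\frac12)$. For $i\in L_k$, put

$$\mu_i^k:=\rho_k^\xi\,(b_i^k-\rho_k+\chi_i\bar\omega_k)-r\varphi_k,\qquad b_i^k:=\begin{cases}-1,&\lambda_i^k<0,\\ s_i^k,&\lambda_i^k\ge0.\end{cases} \tag{2.9}$$

The second linear system and the search direction $d^k$ are given by

$$V_k\begin{pmatrix}d^{k1}\\ \lambda^{k1}\end{pmatrix}=\begin{pmatrix}0\\ \mu^k\end{pmatrix},\qquad \begin{pmatrix}d^k\\ \nu^k\end{pmatrix}:=(1-\sigma)\rho_k^\xi\begin{pmatrix}d^{k0}\\ \lambda^k_{L_k}\end{pmatrix}+\sigma\begin{pmatrix}d^{k1}\\ \lambda^{k1}\end{pmatrix}. \tag{2.10}$$

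To state the descent property of $d^k$, we introduce

$$\theta_k:=\sigma\rho_k^{1+\xi},\qquad p_i^k:=\begin{cases}\sigma\varphi_k(\rho_k^\xi+r\Lambda_k),&i\in I,\\ -\sigma r\varphi_k,&i\in J,\end{cases} \tag{2.11}$$

$$M_k:=\sigma\rho_k^\xi+\|\nu^k\|+\frac1{\delta_k}\max_{i\in I\cup J}\big|(g_i^k)^Td^k-p_i^k+\theta_k\big|. \tag{2.12}$$

**Lemma 2.2.** *Suppose that the conditions of Lemma 2.1 hold and $\rho_k>0$. Then*

$$(g_i^k)^Td^k\le p_i^k-\theta_k+M_ks_i^k\qquad\text{for all } i\in I\cup J. \tag{2.13}$$

*Proof.* We start with $i=l$. Since $V$ is symmetric, (2.5) and (2.10) give $-g_l^Td^{k1}=\lambda_{L}^T\mu$. We have $\sum_{i\in L}\lambda_ib_i=\omega$ and $\bar\omega\sum_{i\in L}\chi_i\lambda_i=\bar\omega(1-\lambda_l)=\bar\omega+\bar\omega^2$. Hence, by (2.6),

$$\lambda_L^T\mu=\rho^\xi(\omega+\bar\omega^2-\rho\Lambda+\bar\omega)-r\varphi\Lambda\ \ge\ \rho^\xi(\rho-q-\varphi+\bar\omega)-r\varphi\Lambda .$$

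As $q\ge0$ and $\sigma<\frac12$, it follows that

$$g_l^Td=-(1-\sigma)\rho^\xi q-\sigma\lambda_L^T\mu\ \le\ p_l-\theta-\sigma\rho^\xi\bar\omega, \tag{2.14}$$

which implies (2.13) for $i=l$.

For $i\in L_k$, we use $A^Td=\sigma\mu+\bar F\nu$, together with $b_i\le s_i$ and $0\le\bar F_{ii}\le s_i$, to obtain

$$(g_i-\chi_ig_l)^Td\le-\sigma r\varphi-\theta+\chi_i\sigma\rho^\xi\bar\omega+Ms_i .$$

This is (2.13) if $i\in J$. If $i\in I$, add (2.14) and discard $-\sigma r\varphi-\theta\le0$.

Every remaining index has $s_i>\delta$, so (2.13) holds by the last term of (2.12). $\square$

We can now state the algorithm of [7] in the present notation.

**Algorithm 2.1.** *Parameters:* $\alpha,\beta\in(0,1)$, $\sigma\in(0,\frac12)$, $\varepsilon_0,\xi,r>0$.

*Data:* $x^0\in\mathbb R^n$ and a symmetric positive definite matrix $H_0$. Set $k:=0$.

**Step 1 (Working set).** Form $L_k$ by (2.3).

**Step 2 (Search direction).** Solve (2.5) and compute $\rho_k$. Stop if $\rho_k=0$. Otherwise compute $d^k$ from (2.9) and (2.10).

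**Step 3 (Line search).** If $\varphi_k>0$ and $\varphi(x^k+d^k)=0$, take $t_k:=1$. Otherwise let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that

$$F(x^k+td^k)\le F_k+t(p^k_{l_k}-\alpha\theta_k), \tag{2.15}$$

$$f_i(x^k+td^k)\le\max\{0,\ \varphi_k-\alpha t(\theta_k+\sigma r\varphi_k)\},\qquad i\in J, \tag{2.16}$$

$$|J^-(x^k)|\le|J^-(x^k+td^k)|. \tag{2.17}$$

**Step 4 (Update).** Put $x^{k+1}:=x^k+t_kd^k$. Put $\varepsilon_{k+1}:=\varepsilon_k/2$ if $\det(A_k^TA_k)<\varepsilon_k$, and $\varepsilon_{k+1}:=\varepsilon_k$ otherwise. Choose a symmetric $H_{k+1}$ that is positive definite on $NS_{k+1}$, increase $k$ by one, and return to Step 1.

**Remark 2.2.** If some iterate is feasible, then all later ones are feasible by (2.16), and (2.15) gives $F_{k+1}\le F_k-\alpha t_k\theta_k$ from then on. If no iterate is feasible, then the first branch of Step 3 is never taken, and (2.16) gives $\varphi_{k+1}\le\varphi_k-\alpha t_k\theta_k$ for all $k$.

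The next lemma is all that we need about the acceptance of steps. It involves the Taylor remainder

$$R_k(t):=\max_{i\in I\cup J}\big|f_i(x^k+td^k)-f_i^k-t(g_i^k)^Td^k\big|.$$

**Lemma 2.3.** *Suppose that the conditions of Lemma 2.2 hold. Then (2.15)–(2.17) are satisfied by every $t>0$ with*

$$tM_k\le1\qquad\text{and}\qquad R_k(t)\le(1-\alpha)t\theta_k. \tag{2.18}$$

*Since $R_k(t)=o(t)$, Algorithm 2.1 is well defined.*

*Proof.* By $f_i^k=c_i^k-s_i^k$, (2.13) and (2.18), every $i\in I\cup J$ satisfies

$$f_i(x^k+td^k)\le c_i^k-(1-tM_k)s_i^k+t(p_i^k-\theta_k)+R_k(t)\le c_i^k+t(p_i^k-\alpha\theta_k).$$

For $i\in I$ this is (2.15). For $i\in J$ the right side is at most $\varphi_k-t(\sigma r\varphi_k+\alpha\theta_k)$, which gives (2.16). For $i\in J^-(x^k)$ the right side is negative, which gives (2.17). $\square$

## 3. Convergence Analysis

We have seen that the algorithm can stop only at a stationary point. From now on it is assumed to generate an infinite sequence $\{x^k\}$, so that $\rho_k>0$ for all $k$.

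**Assumption 3.1.** The sequences $\{x^k\}$ and $\{H_k\}$ are bounded. There is $a>0$ such that, for all large $k$, $d^TH_kd\ge a\|d\|^2$ for every $d\in NS_k$.

**Lemma 3.1.** *Suppose that Assumptions 2.1 and 3.1 hold. Then*

(i) *$\{\varepsilon_k\}$ is eventually constant, and $\{\|V_k^{-1}\|\}$ is bounded;*

(ii) *$\lambda^k$, $\rho_k$, $\nu^k$ and $d^k$ are bounded, and $\|d^k\|=O(\rho_k^\kappa)$ with $\kappa:=\min\{1,\xi\}$.*

*Proof.* (i) Suppose that $\varepsilon_k$ is halved infinitely often, so that $\delta_k\le\varepsilon_k\to0$. Among the halving iterations, take a subsequence on which $x^k\to\bar x$ and $l_k$, $L_k$ are constant. By (P1), all indices in $L_k\cup\{l_k\}$ are active at $\bar x$. By Remark 2.1, $A_k$ then converges to a matrix of full column rank. This contradicts $\det(A_k^TA_k)<\varepsilon_k\to0$.

Thus, for large $k$, we have $\det(A_k^TA_k)\ge\varepsilon_k=\varepsilon$ for a constant $\varepsilon>0$, and $\bar F_k=0$. By Cramer's rule, the matrices $B_k:=(A_k^TA_k)^{-1}A_k^T$ are bounded. Let $V_k\binom uv=\binom yw$ and put $z:=u-B_k^Tw$. Then $A_k^Tz=0$, so $z\in NS_k$, and

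$$a\|z\|^2\le z^TH_kz=z^T(y-H_kB_k^Tw),\qquad u=z+B_k^Tw,\qquad v=B_k(y-H_ku).$$

These relations bound $z$, $u$ and $v$ in turn by a fixed multiple of $\|y\|+\|w\|$.

(ii) By (i) and (2.5), $d^{k0}$ and $\lambda^k$ are bounded, and hence so is $\rho_k$. From (2.6) we get $\varphi_k=O(\rho_k)$, so $\|\mu^k\|=O(\rho_k^\xi+\rho_k)=O(\rho_k^\kappa)$. Now (i) and (2.10) give $\|d^k\|+\|\nu^k\|=O(\rho_k^\kappa)$. $\square$

**Lemma 3.2.** *Suppose that Assumptions 2.1 and 3.1 hold. Then*

(i) $\lim_{k\to\infty}\|x^{k+1}-x^k\|=0$;

(ii) $\lim_{k\to\infty}\min\{\rho_{k-1},\rho_k\}=0$.

*Proof.* The sequences $\{F_k\}$ and $\{\varphi_k\}$ are bounded, so Remark 2.2 gives $t_k\theta_k\to0$.

(i) Since $t_k\le1$, Lemma 3.1(ii) yields

$$\|x^{k+1}-x^k\|=O(t_k\rho_k^\kappa)=O\big((t_k\theta_k)^{\kappa/(1+\xi)}\big)\to0.$$

(ii) Suppose that $\min\{\rho_{k-1},\rho_k\}\ge\eta>0$ for all $k$ in an infinite set $\mathcal K$. On $\mathcal K$, both $\theta_k$ and $\delta_k$ are then bounded away from zero, and $M_k$ is bounded by (2.12) and Lemma 3.1. The sequences $\{x^k\}$ and $\{d^k\}$ are bounded and the gradients are uniformly continuous on bounded sets. By the mean value theorem, $R_k(t)/t\to0$ as $t\downarrow0$, uniformly in $k$.

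Consequently there is $\tau\in(0,1]$ such that (2.18) holds for all $t\in(0,\tau]$ and $k\in\mathcal K$. Lemma 2.3 gives $t_k\ge\beta\tau$ on $\mathcal K$, which contradicts $t_k\theta_k\to0$. $\square$

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 3.1 hold, and let $\{x^k\}$ be generated by Algorithm 2.1. Then*

(i) *every accumulation point $x^*$ of $\{x^k\}$ is a stationary point of (1.1);*

(ii) $\lim_{k\to\infty}\varphi(x^k)=0$.

*Proof.* (i) Take a subsequence converging to $x^*$, and replace each of its indices $k$ by $k-1$ whenever $\rho_{k-1}<\rho_k$. By Lemma 3.2, along the new indices we have both $x^k\to x^*$ and $\rho_k\to0$. As $\lambda^k$ is bounded, we may also assume that $\lambda^k\to\lambda^*$.

By (2.6), $q_k$, $\omega_k$, $\bar\omega_k$ and $\varphi_k$ all tend to zero along these indices. Hence $x^*$ is feasible, and $s_i^k\to s_i(x^*)$ by (P2). Also $a\|d^{k0}\|^2\le q_k\to0$ by (2.7), so $H_kd^{k0}\to0$. Passing to the limit in (2.8) gives

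$$\sum_{i\in I\cup J}\lambda_i^*\nabla f_i(x^*)=0,\qquad \sum_{i\in I}\lambda_i^*=1,\qquad \lambda_i^*\ge0,\quad \lambda_i^*s_i(x^*)\le0\quad(i\in I\cup J).$$

Since $s_i(x^*)\ge0$, this is (2.2).

(ii) The sequence $\{x^k\}$ is bounded, and the continuous function $\varphi$ vanishes at each of its accumulation points. $\square$

We turn to the convergence of the whole sequence.

**Assumption 3.2.** (i) Every $f_i$ is twice continuously differentiable. (ii) Some accumulation point $x^*$ of $\{x^k\}$, with its multiplier $\lambda^*$, satisfies

$$\sum_{i\in I\cup J}\lambda_i^*\,u^T\nabla^2f_i(x^*)u>0\quad\text{for all }u\ne0\text{ with }\nabla f_i(x^*)^Tu\le0,\ i\in L(x^*). \tag{3.1}$$

**Remark 3.1.** In [7], part (ii) is replaced by upper-level strict complementarity and the strong second-order sufficient condition. In their usual form, these require $\lambda_i^*>0$ for all $i\in I(x^*)$, and positive definiteness of the form in (3.1) on the subspace

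$$\{u:\nabla f_i(x^*)^Tu=0\text{ whenever }\lambda_i^*>0\}.$$

Every $u$ in (3.1) belongs to this subspace, because the nonpositive numbers $\lambda_i^*\nabla f_i(x^*)^Tu$ sum to zero. So the hypothesis of [7] implies Assumption 3.2.

**Lemma 3.3.** *Suppose that Assumptions 2.1 and 3.2(i) hold and that a stationary pair $(x^*,\lambda^*)$ satisfies (3.1). Then $x^*$ is an isolated stationary point of (1.1).*

*Proof.* Suppose that there are stationary points $y^j\ne x^*$, with multipliers $\hat\lambda^j$, such that $y^j\to x^*$. Passing to a subsequence, we may assume that $(y^j-x^*)/\|y^j-x^*\|\to u$ and that all $\hat\lambda^j$ have the same support $S$. By (P1), $S\subseteq L(x^*)$, and therefore

$$\sum_{i\in L(x^*)}\hat\lambda_i^j\,(\nabla f_i(y^j),\chi_i)=(0,1).$$

By Remark 2.1, the matrix of this system converges to one of full column rank. Hence $\hat\lambda^j\to\lambda^*$, and the support of $\lambda^*$ lies in $S$.

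Fix $l\in S\cap I$. For $i\in L(x^*)$, the function $f_i-\chi_if_l$ vanishes at $x^*$ and is nonpositive at $y^j$. If $i\in S$, it vanishes at $y^j$ as well. Thus

$$\nabla f_i(x^*)^Tu\le\chi_i\nabla f_l(x^*)^Tu\quad(i\in L(x^*)),\qquad\text{with equality for }i\in S.$$

Summing the equalities with weights $\lambda_i^*$ gives $\nabla f_l(x^*)^Tu=0$. So the unit vector $u$ is admissible in (3.1), and $\nabla f_i(x^*)^Tu=0$ for $i\in S$. Together with the stationarity of $y^j$, this yields

$$0=\sum_{i\in S}\hat\lambda_i^j\,\frac{u^T\big(\nabla f_i(y^j)-\nabla f_i(x^*)\big)}{\|y^j-x^*\|}\ \longrightarrow\ \sum_{i\in S}\lambda_i^*\,u^T\nabla^2f_i(x^*)u>0,$$

a contradiction. $\square$

**Theorem 3.2.** *Suppose that Assumptions 2.1, 3.1 and 3.2 hold. Then $\lim_{k\to\infty}x^k=x^*$.*

*Proof.* By Theorem 3.1 and Lemma 3.3, there is $\eta>0$ such that $x^*$ is the only accumulation point of $\{x^k\}$ in the ball $\|x-x^*\|\le2\eta$. Thus only finitely many iterates lie in the compact shell $\eta\le\|x-x^*\|\le2\eta$. By Lemma 3.2(i), the steps are eventually shorter than $\eta$, so they cannot cross the shell. The sequence enters the ball $\|x-x^*\|<\eta$ infinitely often, and therefore it eventually stays there. Its only accumulation point is then $x^*$. $\square$

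## 4. Conclusion

We have given a short proof of the two convergence theorems of [7], with the algorithm unchanged. Global convergence holds under Assumptions 2.1 and 3.1, and the whole sequence converges if Assumption 3.2 holds as well. The argument rests on the slack inequality (2.13), which settles the line search for all indices at once, and on the limit $\min\{\rho_{k-1},\rho_k\}\to0$, which handles the dependence of the working set on the previous iteration.

Neither step depends much on how the direction is computed, so they may also shorten the analysis of other sub-feasible direction methods with working sets.
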